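\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\HUB}{\mathrm{HUB}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pay}[2]{\langle #1\rangle_{#2}}

\title{Constant-Factor Approximation for Road Pricing on\\ Bounded-Width Grids and Bounded-Pathwidth Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In road pricing, the owner of a graph sets edge prices so as to maximize revenue. Each driver $(u,v,b)$ buys a cheapest $u$-$v$ path if it costs at most her budget $b$. Constantinescu, Turko and Wattenhofer gave an $O(\log m)$-approximation for complete $m\times\omega$ grids of fixed width $\omega$. They asked whether a constant factor is possible, and whether their ideas extend to bounded pathwidth. We give an $O(\min\{\omega^2,\log m\})$-approximation for complete grids with $2\le\omega\le m$, which runs in polynomial time even when $\omega$ is part of the input. For every fixed $k$, we also give a polynomial-time $O(k^6)$-approximation for all graphs of pathwidth at most $k$. Finally, we show that the problem is APX-hard on complete grids of every fixed width $\omega\ge2$. Our main tool is a covering lemma for layered metrics of bounded width. It shows that their distances, at all scales at once, are captured by short lists of vertex prices and by random monotone maps of the layers to a line.
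\end{abstract}

\section{Introduction}

The owner of a road network charges everyone the same toll for the same road. A toll that suits a long and valuable trip may drive away the short trips that share the road, and drivers will avoid it if a cheaper route exists. The following problem isolates these two difficulties.

\begin{quote}
The input is a connected undirected graph $G=(V,E)$ and a multiset $B$ of drivers $(u,v,b)$, where $u\ne v$ are vertices and $b>0$ is a budget. A pricing $p:E\to\mathbb R_{\ge0}$ induces shortest-path distances $d$. Driver $(u,v,b)$ pays $d(u,v)$ if $d(u,v)\le b$, and pays nothing otherwise. Find a pricing that maximizes the total payment.
\end{quote}

The following guarantees are known for particular networks.
\begin{enumerate}[nosep]
\item On paths (the \emph{highway problem}), the problem is NP-hard \cite{BK06} and has a polynomial-time approximation scheme (PTAS), due to Grandoni and Rothvo{\ss} \cite{GR16}.
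\item On trees (the \emph{tollbooth problem}), it is APX-hard \cite{GHK05}, and Gamzu and Segev \cite{GS10} achieve the ratio $O(\log|E|/\log\log|E|)$. Turko and Byrka \cite{TB23} extend this ratio to cacti.
\item On complete $m\times\omega$ grids, Constantinescu, Turko and Wattenhofer \cite{CTW25} achieve the ratio $24\omega^2\log m$, in time polynomial for each fixed $\omega$.
\end{enumerate}
On arbitrary graphs, one common price for all edges gives an $O(\log|E|+\log|B|)$-approximation \cite{BBM08,CTW25}. The authors of \cite{CTW25} point out the gap between the PTAS for $\omega=1$ and their logarithmic ratio for $\omega=2$. They ask about constant factors for small $\omega$, about grids of unbounded width, and about grids with missing edges and graphs of bounded pathwidth or treewidth.

\medskip\noindent\textbf{Our Contribution.}
We obtain a constant factor for grids of every fixed width and, more generally, for graphs of every fixed pathwidth. This includes fixed-width grids with missing edges. On complete grids, we also obtain the ratio $O(\log m)$ in polynomial time without fixing the width. We complement the algorithms by showing that the PTAS for $\omega=1$ extends to no larger width, unless $\mathrm P=\mathrm{NP}$.

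\subsection{More Related Work}

\noindent\textbf{Item Pricing.}
We call the deterministic PTAS of \cite{GR16} as a black box, and only need that it finds a $2$-approximation on paths in polynomial time. Section~\ref{sec:chain} also borrows the idea, from the same paper, of randomly dissecting an optimal solution. Making a random half of the goods free is the idea behind the $4$-approximation of Balcan and Blum \cite{BB07} for graph vertex pricing. It is applied to subgraphs in \cite{GS10,TB23}, where paths are also split into sections on and off a skeleton. Dynamic programs for rooted instances appear in \cite{GHK05,TB23,CTW25}. Like the hardness proof of \cite{GHK05}, ours starts from vertex cover.

\medskip\noindent\textbf{Metric and Graph Decompositions.}
Abraham, Filtser, Gupta and Neiman \cite{AFGN18} embed bounded-pathwidth metrics by repeatedly removing a shortest path, and recording distances to it and positions along it. We use the same peeling. Our additional task is to make the position of a vertex depend on its row alone, since a pricing algorithm does not know the optimal metric. Our logarithmic bound uses a ball-growth argument of the kind found in measured descent \cite{KLMN05}. Our hierarchy of bounded depth is similar in spirit to the factorizations of path decompositions used by Boja\'nczyk and Pilipczuk \cite{BP16}. The problem in Section~\ref{sec:hub} is a relative of connected max-cut with arbitrary demands \cite{LNS16}.

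\subsection{Our Results and Technical Overview}

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute.

\begin{theorem}\label{thm:grid}
Road pricing on complete $m\times\omega$ grids with $2\le\omega\le m$ has a deterministic $O(\min\{\omega^2,\log m\})$-approximation algorithm. It runs in polynomial time even if $\omega$ is part of the input.
\end{theorem}

\begin{theorem}\label{thm:pw}
For every fixed $k\ge1$, road pricing on graphs of pathwidth at most $k$ has a deterministic polynomial-time $O(k^6)$-approximation algorithm.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is an $\varepsilon>0$ such that, for every fixed $\omega\ge2$, it is NP-hard to approximate road pricing on complete grids of width $\omega$ within a factor of $1+\varepsilon$.
\end{theorem}

The logarithm in \cite{CTW25} comes from splitting the drivers into $\log m$ classes and serving only one. We avoid it by studying the metric of an optimal pricing (Section~\ref{sec:metric}). We give each vertex a list of $O(\omega^2)$ prices, and we map the rows monotonically and at random to a line. Every distance is then approximated either by a list entry of one endpoint or, with probability $\Omega(1/\omega^2)$, by a distance on the line. A complete grid can imitate both a star and a line. Hence the better of two simple pricings proves Theorem~\ref{thm:grid} (Section~\ref{sec:grid}).

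A graph of bounded pathwidth need not have connected rows, nor a way around a given vertex. We therefore cut it into a sequence of connected blocks, and recurse on pieces of smaller width (Section~\ref{sec:decomp}). The recursion has depth $O(k)$. The covering lemma reduces the drivers between different blocks to the highway problem and to a \emph{chain case}, in which each driver has an endpoint at a bottleneck (Section~\ref{sec:chain}). The drivers within one block reduce to a \emph{hub case}, in which one endpoint is connected to a root for free (Section~\ref{sec:hub}). Section~\ref{sec:piece} combines these parts. Theorem~\ref{thm:hard} is proved in Appendix~\ref{app:hard}.

\medskip\noindent\textbf{Conventions.}
We write $n=|B|$, $b_{\max}$ for the largest budget, and $\OPT$ for the optimal revenue. Let $\pay{x}{b}=x$ if $x\le b$, and $\pay{x}{b}=0$ otherwise. A driver is \emph{paying} if her payment is positive. Metrics may have zero distances between distinct points. A vertex set is \emph{connected} if it induces a connected subgraph, and it \emph{covers} an edge if it contains one of its ends.

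Our algorithms use fair coins, which need only be pairwise independent. Their other random choices have polynomially many outcomes in total. Since $N$ pairwise independent coins can be drawn from a sample space of size $O(N)$, we make the algorithms deterministic by trying all outcomes.

\section{Layered Metrics}\label{sec:metric}

This section proves the covering lemma. We use it only in the analysis of the algorithms.

\begin{definition}
A \emph{layered metric of width $w$} is a finite metric $(X,d)$, partitioned into nonempty \emph{rows} $X_1,\dots,X_m$ of size at most $w$, with the following property. For all $i<l<j$, $u\in X_i$ and $v\in X_j$, some $x\in X_l$ satisfies $d(u,v)=d(u,x)+d(x,v)$.
\end{definition}

By repeated use of this property, points $u\in X_i$ and $v\in X_j$ with $i<j$ are joined by a \emph{route}: a sequence with one point in each of the rows $i,\dots,j$, whose consecutive distances sum to $d(u,v)$. A \emph{spine} is a route from the first row to the last, or a single point if $m=1$.

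\begin{lemma}[Covering]\label{lem:cover}
For every layered metric of width $w$, there are lists $\LL(u)\subset\mathbb R_{\ge0}$ of size at most $5w^2$ and a random nondecreasing map $\varphi:\{1,\dots,m\}\to\mathbb R$ with the following property. Every pair $u\in X_i$, $v\in X_j$ with $\Delta:=d(u,v)>0$ satisfies at least one of:
\begin{itemize}[nosep]
\item[(S)] $\LL(u)\cup\LL(v)$ contains a number in $[\Delta/24,\Delta]$;
\item[(H)] $|\varphi(i)-\varphi(j)|\in[\Delta/2,\Delta]$ with probability at least $1/(8w^2)$.
\end{itemize}
\end{lemma}

\subsection{A Single Spine}

\begin{lemma}\label{lem:spine}
Let $P=(x_1,\dots,x_m)$ be a spine. There are lists of size at most $5w$ and a random nondecreasing $\varphi$ such that every pair with $\Delta>0$ and $d(u,P),d(v,P)\le\Delta$ satisfies (S), or satisfies (H) with the probability bound $1/(8w)$.
\end{lemma}

\begin{proof}
Let $\pi(i)=d(x_1,x_i)$. Then $\pi$ is nondecreasing and $d(x_i,x_j)=|\pi(i)-\pi(j)|$. For $u\in X_i$, define
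\[
a(u)=d(u,P),\qquad D(u)=d(u,x_i),\qquad f(u)=\min\{l: d(u,x_l)=a(u)\}.
\]
For each $l$ in the image of $f$, let $J_l$ be the set of indices of the rows that meet $f^{-1}(l)$. Each row index lies in at most $w$ of these sets.

We claim that $J_l$ is an interval containing $l$. Suppose that $f(u)=l$ and $d(u,y)+d(y,x_l)=d(u,x_l)$. For any $l'$, the triangle inequality gives $d(y,x_{l'})\ge d(y,x_l)$, with equality only if $d(u,x_{l'})=a(u)$. Hence $f(y)=l$. This applies to $y=x_l$ and to some point in each row between those of $u$ and $x_l$, which proves the claim.

\emph{The lists.} For a point $v$, consider the nonempty interval
\[
I_v=\{l:|\pi(l)-\pi(f(v))|\le D(v)/2\}.
\]
The \emph{special rows} of $v$ are its own row, $\min I_v$ and $\max I_v$. The list $\LL(v)$ consists of $a(v)/3$, of $D(v)/3$, and of $d(v,x_l)/3$ for each $l$ such that $J_l$ contains a special row of $v$. Its size is at most $3w+2\le5w$.

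\emph{The map.} Mark each index $l$ in the image of $f$ independently with probability $1/(4w)$. \emph{Select} a marked $l$ if no other marked $l'$ has $\min J_l\in J_{l'}$. The intervals of the selected indices are disjoint. Let $g(i)=l$ if $i\in J_l$ for a selected $l$, and let $g(i)=i$ otherwise. Since $l\in J_l$, the map $g$ is nondecreasing. Put $\varphi(i)=\frac45\pi(g(i))$.

\emph{The guarantee.} Let $u\in X_i$ and $v\in X_j$ be as in the statement, named so that $D(v)\le D(u)$. If $a(u)$ or $a(v)$ is at least $\Delta/8$, then (S) holds. So assume that both are smaller, and let $l=f(u)$. Then $d(v,x_l)\in[7\Delta/8,9\Delta/8]$. Consequently, (S) holds whenever $J_l$ contains a special row of $v$. There are three cases.
\begin{enumerate}
\item $\Delta/8\le D(v)\le3\Delta$. The entry $D(v)/3$ gives (S).
\item $D(v)>3\Delta$. We have $d(x_l,x_{f(v)})\le5\Delta/4<D(v)/2$, so $l\in I_v$. We also have
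\[
d(x_i,x_{f(v)})\ge D(u)-\Delta-a(v)\ge D(v)-9\Delta/8>D(v)/2,
\]
so $i\notin I_v$. The interval $J_l$ contains both $l$ and $i$, and hence an end of $I_v$. This gives (S).
\item $D(v)<\Delta/8$. If $j\in J_l$, then (S) holds. Otherwise, consider the event that $l$ is marked and no other marked index has an interval containing $\min J_l$ or $j$. Its probability is at least $\frac1{4w}(1-\frac{2w}{4w})=\frac1{8w}$. On this event, $g(i)=l$ and $g(j)=j$. Since $d(x_l,x_j)\in[3\Delta/4,5\Delta/4]$, we get $|\varphi(i)-\varphi(j)|\in[3\Delta/5,\Delta]$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Peeling Spines}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Duplicate points so that every row has exactly $w$ of them, and call the resulting set $X^1$. For $h=1,\dots,w$, do the following. Join any two points of $X^h$ in equal or consecutive rows by an edge whose length is their $d$-distance. Let $d_h\ge d$ be the shortest-path metric of this graph. It is layered, because a path cannot skip a row. Choose a spine $P_h$ of $(X^h,d_h)$, apply Lemma~\ref{lem:spine} to it, and put $X^{h+1}=X^h\setminus P_h$.

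Let $\LL(u)$ be the union of the lists that $u$ receives, and let $\varphi$ be the map of a uniformly random round. Given $u$ and $v$, fix a route between them in $(X^1,d)$, or take the sequence $(u,v)$ if they share a row. The spines partition $X^1$, so there is a first round $h$ in which $P_h$ meets this sequence. The whole sequence lies in $X^h$. Therefore $d_h(u,v)=\Delta$, and both $u$ and $v$ are within $d_h$-distance $\Delta$ of $P_h$. Lemma~\ref{lem:spine} for round $h$ now gives (S) or (H).
\end{proof}

\section{Algorithm for Grids}\label{sec:grid}

The algorithm returns the better of the following two pricings. Let $\ALG$ denote its revenue.

\medskip\noindent\textbf{Row pricing.}
Make the edges within each row free, and give all edges between two consecutive rows a common price. Choosing these prices is an instance of the highway problem. If $\HW$ is its optimum, then \cite{GR16} gives $\ALG\ge\HW/2$.

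\medskip\noindent\textbf{Vertex pricing.}
Let $n_u(q)$ be the number of drivers with endpoint $u$ and budget at least $q$. Choose $q_u$ to maximize $q\,n_u(q)$; it suffices to try the budgets. Put $\sigma=\sum_u q_u n_u(q_u)$.

Split $V$ into four classes by the parities of the two coordinates. Each class $C$ is an independent set. Its complement is a union of full rows and full columns, at least one of each, and so is connected. For $A\subseteq C$, give the price $q_u$ to all edges at each $u\in A$, and make the other edges free. For $u\ne v$ we then have
\begin{equation}\label{eq:star}
d(u,v)=q_u\cdot\mathbf 1[u\in A]+q_v\cdot\mathbf 1[v\in A].
\end{equation}
Choose $C$ uniformly at random, and toss a coin for each of its vertices to form $A$. Each ordered pair $u\ne v$ has $u\in A$ and $v\notin A$ with probability at least $1/16$. Hence $\ALG\ge\sigma/16$.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
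Both pricings are computed in polynomial time. Let $d$ be the metric of an optimal pricing, and write $\Delta=d(u,v)$ for a paying driver $(u,v,b)$.

We use the following charging argument twice. Suppose that each vertex has a list of at most $s$ numbers. Then the paying drivers with an endpoint whose list meets $[\Delta/c,\Delta]$ pay at most $cs\sigma$ in total. Indeed, an entry $q$ of the list of $u$ accounts for at most $n_u(q)$ drivers, and each of them pays at most $cq$.

The rows of the grid make $d$ a layered metric of width $\omega$, so Lemma~\ref{lem:cover} applies. The drivers that satisfy (S) pay at most $120\omega^2\sigma$. The increments of $\varphi$ form a random row pricing, in which a paying driver that satisfies (H) pays at least $\Delta/(16\omega^2)$ in expectation. Thus
\[
\OPT\le120\omega^2\sigma+16\omega^2\,\HW\le1952\,\omega^2\ALG.
\]

For the logarithmic bound, let $r_t(u)$ be the least radius of a closed ball around $u$ that contains at least $2^t$ vertices, for integers $1\le t\le\log_2|V|$. Give $u$ the list of the numbers $\frac23r_t(u)$. The open balls of radius $\Delta/2$ around the endpoints of a paying driver are disjoint and nonempty. Say that the smaller one is around $u$ and has $N$ vertices, and choose $t$ with $N<2^t\le2N$. Then $\Delta/2\le r_t(u)\le3\Delta/2$, so the list of $u$ meets $[\Delta/3,\Delta]$. We conclude that
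\[
\OPT\le3\sigma\log_2|V|\le48\log_2(m\omega)\,\ALG\le96\log_2 m\cdot\ALG.\qedhere
\]
\end{proof}

\section{Chain Case}\label{sec:chain}

We now turn to Theorem~\ref{thm:pw}. This section introduces two tools and solves the first special case.

\subsection{Interval Models and Potentials}

An \emph{interval model of width $k$} assigns an interval of integers to each vertex, so that adjacent vertices have intersecting intervals and each integer lies in at most $k$ intervals. A graph has such a model exactly when its pathwidth is less than $k$. For fixed $k$, one can be computed in linear time \cite{Bod96}. After replacing $k$ by $k+1$, we assume from now on that $G$ comes with a model of fixed width $k$. Subgraphs and contractions inherit a model of width at most $k$. The \emph{span} of a connected set is the union of its intervals, and is itself an interval.

A \emph{labeling problem} gives each vertex polynomially many possible labels. Each vertex has a reward depending on its label, and each edge has a reward depending on the labels of its ends. A reward of $-\infty$ expresses a constraint. The standard left-to-right dynamic program, which remembers the labels of at most $k$ vertices, finds a labeling of maximum total reward in polynomial time.

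\begin{definition}
A \emph{potential} with root $\rho$ is a function $\psi:V\to\mathbb R_{\ge0}$ with $\psi(\rho)=0$, such that every vertex has a path to $\rho$ along which $\psi$ never increases.
\end{definition}

Under the pricing $p(xy)=|\psi(x)-\psi(y)|$, we have $d(u,v)=\psi(u)$ whenever $\psi(v)=0$. A function vanishing at $\rho$ is a potential exactly when it is nonincreasing towards $\rho$ in some spanning tree. To obtain the tree, use nonincreasing paths with the fewest edges. Hence potentials with values in a set of polynomial size can be described in a labeling problem: label each vertex with its value, its parent and its depth.

\subsection{Dynamic Programming Along Bottlenecks}

Given vertices $x$ and $y$, a \emph{bottleneck} is a vertex that lies on every $x$-$y$ path.

\begin{lemma}[Chain]\label{lem:chain}
Let $G$ be connected with a model of fixed width, and let $x,y\in V$. If every driver has a bottleneck as an endpoint, then a pricing with revenue $\Omega(\OPT)$ can be found in polynomial time.
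\end{lemma}

\begin{proof}
Attach a new leaf $z_0$ to $x$ and a new leaf $z_r$ to $y$, where $z_1,\dots,z_{r-1}$ are the bottlenecks in their order from $x$ to $y$. The neighborhood of each component of $G-\{z_0,\dots,z_r\}$ is $\{z_c\}$ or $\{z_{c-1},z_c\}$, for some $c\ge1$. Let $U_c$ consist of $z_c$ and these components. It is connected. Call $H_c=G[U_c\cup\{z_{c-1}\}]$ \emph{gadget $c$}. The gadgets partition the edges.

A driver $(u,z_j,b)$ with $u\in U_c$ is \emph{forward} if $c\le j$. Every other driver becomes forward when $x$ and $y$ are exchanged, and the algorithm tries both orientations.

\emph{Rounding.} We have $\OPT\ge b_{\max}$, by pricing only the edges at one endpoint of a richest driver. Scale the budgets so that $b_{\max}=2n|V|$. Cap the prices of an optimal solution at $b_{\max}$ and round them down to integers. This loses at most $n|V|\le\OPT/2$. We obtain an integer metric $d$, bounded by $N=2n|V|^2$. In one orientation, the forward drivers pay at least $\OPT/4$ under $d$.

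Put $\Lambda(g,h)=d(z_g,z_h)$. In $H_c$, fix a shortest-path tree rooted at $z_c$. For a vertex $u$ of $H_c$, let $u'$ be the lowest common ancestor of $u$ and $z_{c-1}$. Define $\off(u)=d(u,u')$ and $\on(u)=d(u',z_c)$. Both are potentials on $H_c$ with this tree. A paying forward driver with $u\in U_c$ pays
\[
\off(u)+\on(u)+\Lambda(c,j).
\]

Our first candidate makes all edges inside each $U_c$ free, and gives the remaining edges of each gadget a common price. This is a highway instance. Its optimum $\HW$ is at least the sum of $\Lambda(c,j)$ over the paying forward drivers, and we obtain $\HW/2$. The second candidate deals with the other two terms.

\emph{The dynamic program.} We define values $F(g,h,L)$ for integers $0\le g\le h\le r$ and $0\le L\le N$. They concern pricings of gadgets $g+1,\dots,h$ in which the distance from $z_g$ to $z_h$ is at most $L$. Set $F(g,g,L)=0$. For $g<h$, let $c=g+1$. A \emph{plan} consists of:
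\begin{itemize}[nosep]
\item a potential $\psi$ on $H_c$ with root $z_c$ and values in $\{0,\dots,N\}$, together with a tree for it, in which the path from $z_c$ to $z_{c-1}$ is denoted $Q=(w_1,\dots,w_s)$;
\item integers $c=j_0\le j_1\le\dots\le j_{s+1}=h$ and $0=L_0\le L_1\le\dots\le L_{s+1}=L-\psi(z_{c-1})$.
\end{itemize}
If the tree path from $u$ to the root first meets $Q$ at $w_a$, put $j(u)=j_a$ and $L(u)=L_a$. The plan \emph{counts} a forward driver $(u,z_j,b)$ with $u\in U_c$ if $j\le j(u)$ and $\psi(u)+L(u)\le2b$. Define
\begin{equation}\label{eq:dp}
F(g,h,L)=\max_{\text{plans}}\Big(\sum_{a=0}^{s}F(j_a,j_{a+1},L_{a+1}-L_a)+\sum_{\text{counted }(u,z_j,b)}\psi(u)\Big).
\end{equation}

The right-hand side refers only to shorter ranges, and the maximization is a labeling problem on $H_c$. Besides the potential and its tree, the label of $u$ stores $j(u)$, $L(u)$, a flag for $u\in Q$, and possibly a child designated as its successor. The root is flagged. Exactly the flagged vertices other than $z_{c-1}$ have a successor, and a non-root vertex is flagged exactly when it is the successor of its parent. These rules force the flagged vertices to form $Q$. An unflagged vertex copies $j$ and $L$ from its parent. Every constraint, and every term of \eqref{eq:dp}, now involves one vertex or one edge.

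Price $H_c$ by $\psi$, and price the ranges $(j_a,j_{a+1}]$ recursively. By induction, the distance from $z_c$ to $z_{j_a}$ is at most $L_a$, and the distance from $z_g$ to $z_h$ is at most $L$. Hence the trip of a counted driver costs between $\psi(u)$ and $2b$. A driver can be counted only in her own gadget. After halving all prices, we therefore obtain revenue at least $F^*/2$, where $F^*=\max_LF(0,r,L)$. This is the second candidate.

\emph{The terms $\off(u)$.} In every gadget take $\psi=\off$, $j_1=\dots=j_{s+1}=r$ and all $L_a=0$. This shows that $F(0,r,0)$ is at least the sum of $\off(u)$ over the paying forward drivers.

\emph{The terms $\on(u)$.} Fix $T$ with $2^T\ge N$, and choose $\theta\in\{0,\dots,2^T-1\}$ uniformly at random. The \emph{rank} of gadget $c$ is the largest $t\ge0$ such that the interval $(\theta+\Lambda(0,c-1),\,\theta+\Lambda(0,c)]$ contains a multiple of $2^t$. It is $-1$ if the interval is empty. Let $J_c(t)$ be the largest $j\in\{c,\dots,r\}$ such that gadgets $c+1,\dots,j$ all have rank less than $t$. Then $\Lambda(c,J_c(t))<2^t$ for $t\ge0$.

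For a vertex $u$ of $H_c$ with $\on(u)\ge1$, let $t(u)=\lfloor\log_2\on(u)\rfloor$. Since $\on(u)\le\Lambda(c-1,c)$, the rank of gadget $c$ is at least $t(u)$. Call a paying forward driver \emph{lucky} if $\on(u)\ge1$ and $j\le J_c(t(u))$. If $\on(u)>4\Lambda(c,j)$, she is lucky with probability at least $1-\Lambda(c,j)/2^{t(u)}\ge1/2$.

Fix $\theta$. A range $(g,h]$ is \emph{closed} if every lucky driver whose gadget lies in it has $j\le h$. We claim that, for a closed range, $F(g,h,\Lambda(g,h))$ is at least the sum of $\on(u)$ over these lucky drivers. We use induction on $h-g$; empty ranges are trivial. For $c=g+1$, take $\psi=\on$ and, for $1\le a\le s$,
\[
j_a=\begin{cases}c&\text{if }\on(w_a)=0,\\ \min\{h,J_c(t(w_a))\}&\text{otherwise,}\end{cases}
\qquad L_a=\Lambda(c,j_a).
\]
This is a plan, with $L_{s+1}=\Lambda(c,h)$. It counts every lucky driver of gadget $c$, since $j\le j(u)$ and $L(u)<2^{t(u)}\le\on(u)\le b$.

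It remains to check that each nonempty range $(j_a,j_{a+1}]$ is closed. This is clear if $j_{a+1}=h$. Otherwise $j_{a+1}=J_c(t)<h$ for some $t$, so gadget $j_{a+1}+1$ has rank at least $t$. All gadgets in the range have rank less than $t$. A lucky driver from one of them thus has $t(u)<t$, and cannot have $j>j_{a+1}$. The claim follows from \eqref{eq:dp}.

The range $(0,r]$ is closed. Averaging over $\theta$, the drivers with $\on(u)>4\Lambda(c,j)$ have $\sum\on(u)\le2F^*$. The others have $\sum\on(u)\le4\HW$. Altogether $\OPT/4\le5\HW+3F^*$, so one of the two candidates has revenue $\Omega(\OPT)$.
\end{proof}

\section{Decomposition}\label{sec:decomp}

The next lemma supplies a substitute for the rows of a grid. Its proof, in Appendix~\ref{app:blocks}, sweeps the interval model and cuts it greedily.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $K$ be a connected graph with a model of width $w$. In polynomial time we can find a partition of its vertices into connected \emph{blocks} $V_1,\dots,V_r$ and a vertex set $\Pi=\Pi(K)$ such that:
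\begin{enumerate}[nosep,label=(\alph*)]
\item every edge lies within a block or joins two consecutive blocks;
\item the edges between $V_i$ and $V_{i+1}$ are covered by a set $R_i\subseteq\Pi\cap(V_i\cup V_{i+1})$ with $|R_i|\le w$;
\item $|\Pi\cap V_i|\le7w$ for every $i$;
\item the model has width at most $w-1$ on each component of $K-\Pi$;
\item the interval of each vertex of $\Pi$ contains an integer that lies in no interval of $K-\Pi$.
\end{enumerate}
\end{lemma}

We put $V_0=V_{r+1}=R_0=R_r=\emptyset$. By (a) and (b), each component of $K-\Pi$ lies within one block.

Applying the lemma recursively gives a hierarchy of \emph{pieces}. The pieces of level $1$ are the components of the graph. The \emph{children} of a piece $K$ are the components of $K-\Pi(K)$, and they belong to the next level. By (d), there are at most $k$ levels. Pieces of the same level are disjoint.

\begin{lemma}\label{lem:nbr}
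Every piece $K$ has at most $2k$ neighbors outside $K$.
\end{lemma}
\begin{proof}
Such a neighbor belongs to $\Pi(K')$ for a proper ancestor $K'$ of $K$. Its interval meets the span of $K$ and, by (e), is not contained in it. It therefore contains one of the two ends of that span.
\end{proof}

\section{Hub Case}\label{sec:hub}

The second special case resembles a rooted instance. The difference is that the algorithm must also decide which endpoints to connect to the root for free.

\begin{definition}
The \emph{value} of a potential $\psi$ is the sum of $\pay{\psi(u)+\psi(v)}{b}$ over the drivers $(u,v,b)$ with $\psi(u)=0$ or $\psi(v)=0$. We write $\HUB$ for the largest value over all roots and potentials.
\end{definition}

The pricing of a potential has revenue at least its value. We may restrict attention to potentials that take only $0$ and budgets as values. To see this, raise each positive $\psi(x)$ to the least budget that is at least $\psi(x)$, or lower it to $b_{\max}$ if there is none. This map is nondecreasing, keeps the zeros, and decreases no term $\pay{\psi(x)}{b}$.

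\begin{lemma}\label{lem:through}
For any pricing and any vertex $\rho$, the drivers with $d(u,v)=d(u,\rho)+d(\rho,v)$ pay at most $4\HUB$ in total.
\end{lemma}
\begin{proof}
Take a shortest-path tree rooted at $\rho$, and delete the vertices at distance $0$ from $\rho$. Toss a coin for each remaining subtree. Let $\psi=d(\cdot,\rho)$ on the subtrees with tails, and $\psi=0$ elsewhere. This is a potential. The endpoints of a driver in the statement do not lie in the same subtree, as the tree path between them would then be too cheap. So if she is paying, she contributes at least $\frac14d(u,\rho)+\frac14d(v,\rho)$ to the expected value.
\end{proof}

The rest of this section proves the following.

\begin{lemma}[Hub]\label{lem:hub}
On a connected graph with a model of fixed width $k$, a potential of value $\Omega(\HUB/k^3)$ can be found in polynomial time.
\end{lemma}

\subsection{The Algorithm}

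Try every root $\rho$. Suppose that we are given disjoint connected sets, called \emph{groups}, and for each group $W$ a \emph{menu} of polynomially many subsets of $W$. The \emph{menu problem} asks for one set $M_W$ from each menu, and for a potential $\psi$ with root $\rho$ that vanishes on all the sets $M_W$. The objective is the sum of $\pay{\psi(u)}{b}$ over all groups $W$ and all drivers with one endpoint $u\in W\setminus M_W$ and the other in $M_W$. This is at most the value of $\psi$.

The menu problem is a labeling problem. Restrict $\psi$ to $0$ and the budgets as above, store $M_W$ in the label of every vertex of $W$, and require agreement along the edges inside $W$. The term of a driver is then a reward at $u$.

To construct the menus, build the hierarchy of $G-\rho$. For a piece $K$, let $\Gamma(K)$ be the set of its outside neighbors in $G$. By Lemma~\ref{lem:nbr}, $1\le|\Gamma(K)|\le2k+1$. Write each $\Gamma(K)$ as a list of length $2k+1$, with repetitions. Choose one position uniformly at random, and let $y_K$ be the vertex at that position. Split the blocks of $K$ into \emph{arcs}: unions of consecutive blocks, each containing exactly one block adjacent to $y_K$.

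There are three types of groups. Each group is partitioned into connected \emph{parts} and has a list of \emph{options}, which are sets of parts. The empty option is always available.
\begin{enumerate}
\item The group is a piece, and its parts are its arcs. The only nonempty option consists of all arcs.
\item The group is an arc, and its parts are its blocks. Every set of consecutive blocks is an option.
\item The group is a block $W=V_i$ of a piece $K$. Its parts are the children of $K$ inside $W$ and the single vertices of $\Pi(K)\cap W$. Let
\[
\Sigma(W)=\Gamma(K)\cup R_{i-1}\cup R_i\cup(\Pi(K)\cap W).
\]
This set has at most $11k+1$ vertices, and it covers every edge that leaves a part of $W$. For each $s\in\Sigma(W)$, the parts containing $s$ or a neighbor of $s$ form an option.
\end{enumerate}
We also treat $V$ itself as a group of type 3. Its parts are $\{\rho\}$ and the pieces of level $1$, and $\Sigma(V)=\{\rho\}$.

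The groups of one type and one level form a family of disjoint sets. Together with $\{V\}$, this gives $3k+1$ families. Choose one of them uniformly at random, and toss a coin for every part of its groups. For each option of a group, put the union of its parts with heads into the menu. Then solve the menu problem.

\subsection{Analysis}

Fix an optimal root $\rho$ and potential $\psi$, with a tree $T$ for it. The set $Z=\psi^{-1}(0)$ is connected. Consider the drivers that contribute to $\HUB$, and name their endpoints so that $v\in Z$ and $0<\psi(u)\le b$. We construct a random feasible solution of the menu problem, in which each of them contributes $\Omega(\psi(u)/k^3)$ in expectation. This proves Lemma~\ref{lem:hub}.

\medskip\noindent\textbf{Choosing options.}
For each group of the chosen family, pick an option as follows, independently of the coins.
\begin{enumerate}[nosep]
\item For type 1, take all arcs if $y_K\in Z$.
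\item For type 2, pick at random the first block, the last block, or the block adjacent to $y_K$. If it meets $Z$, take the maximal run of blocks in the arc that contains it and whose blocks all meet $Z$.
\item For type 3, pick $s\in\Sigma(W)$ at random. If $s\in Z$, take its option.
\end{enumerate}
In all other cases take the empty option. Let $M_W$ be the resulting menu entries, $M$ their union, and $Z'=Z\cup M$. Every part in a chosen option meets $Z$ or is adjacent to it. Hence $Z'$ is connected.

A driver is \emph{captured} if some group $W$ of the family has $u\in W\setminus M_W$ and $v\in M_W$. We claim that this has probability $\Omega(1/k^2)$. Descending the hierarchy, we find that $u$ and $v$ lie either in different parts of a group of type 3, or in different blocks of a piece. Let $P$ be the $T$-path from $v$ to $\rho$. It lies in $Z$.

In the first case, let $W$ be the group. Either $v=\rho$, or $P$ leaves the part of $v$ by an edge covered by $\Sigma(W)$. Either way, some $s\in\Sigma(W)\cap Z$ has an option containing the part of $v$. The right family and this $s$ are picked with probability $\Omega(1/k^2)$.

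In the second case, let $K$ be the piece. With probability at least $1/(2k+1)$, the vertex $y_K$ is the first vertex of $P$ outside $K$. Condition on this. If $u$ and $v$ lie in different arcs, the option picked for $K$ contains the arc of $v$. Suppose that they lie in the same arc. Starting from $v$ and staying within the arc, $P$ reaches its first block, its last block, or its block adjacent to $y_K$. So the option picked for the arc contains the block of $v$ with probability at least $1/3$. In both situations, the right family is chosen with probability $1/(3k+1)$.

Finally, with probability $1/4$, the part of $v$ has heads and the part of $u$ has tails. This proves the claim.

\medskip\noindent\textbf{Zones.}
Fix all choices made so far. Split each group with a nonempty option into \emph{zones}. For type 1, the zones are the arcs. For type 2, they are the blocks of the option, where the earlier blocks of the arc are added to the first zone and the later ones to the last. For type 3, the whole group is one zone. The zones are disjoint and connected, and each meets $Z$ or is adjacent to it.

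For a zone $A$, the set $A\setminus M$ is a union of parts of one group of type 3, or a union of at most two runs of consecutive blocks. The edges leaving a run $V_g\cup\dots\cup V_h$ are covered by $\Sigma(V_g)\cup\Sigma(V_h)$. So there is a set $C_A$ of $O(k)$ vertices that contains $\rho$ and covers every edge leaving $A\setminus M$.

\medskip\noindent\textbf{Two potentials.}
Let $\psi_1(x)=\psi(x)-\psi(x')$, where $x'$ is the first vertex of $Z'$ on the $T$-path from $x$ to $\rho$. This is a potential: follow $T$ to $x'$, and then continue inside $Z'$.

For each zone $A$, pick $s_A\in C_A$ uniformly at random. Let $\psi_2$ equal $0$ on $Z'$, $\psi(s_A)$ on $A\setminus Z'$, and $\max\psi$ elsewhere. This is also a potential. From a vertex of a zone, we can walk inside that zone until we step into $Z'$. From any other vertex, we can walk until we reach a zone or $Z'$. Both potentials vanish on $M$, so both are feasible.

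Consider a captured driver, and let $A$ be the zone of $u$. Let $s$ be the first vertex of $C_A$ on the $T$-path from $u$ to $\rho$. All vertices before $s$ lie in $A\setminus M$. If $u'$ comes before $s$, then $u'\in Z$ and $\psi(u')=0$. Otherwise $\psi(u')\le\psi(s)$. In either case,
\[
\psi(u)-\psi(s)\le\psi_1(u)\le\psi(u)\le b.
\]
Moreover $u\notin Z'$, so $\psi_2(u)=\psi(s)\le b$ with probability $\Omega(1/k)$. If we use $\psi_1$ or $\psi_2$ at random, a captured driver thus contributes $\Omega(\psi(u)/k)$ in expectation. Multiplying by the probability of capture completes the proof.\qed

\section{Algorithm for a Single Piece}\label{sec:piece}

We now combine the covering lemma with the two special cases.

\begin{lemma}\label{lem:piece}
Let $K$ be a connected graph with a model of fixed width $k$, decomposed as in Lemma~\ref{lem:blocks}. In polynomial time we can find a pricing with the following property. For every pricing $p$ of $K$, its revenue is at least an $\Omega(1/k^5)$ fraction of what $p$ collects from the drivers that have a $p$-cheapest path meeting $\Pi$.
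\end{lemma}

\begin{proof}
Fix $x\in V_1$ and $y\in V_r$. We return the best of the following candidates.
\begin{enumerate}[label=(\Alph*)]
\item Let $W_i=V_{i-1}\cup V_i\cup V_{i+1}$. Apply Lemma~\ref{lem:hub} to $K[W_i]$, with the drivers whose endpoints both lie in $V_i$. Let $\HUB_i$ be the hub optimum of this instance. For each residue of $i$ modulo $3$, combine the solutions on the disjoint sets $W_i$, and price all other edges at $b_{\max}+1$. The best residue yields $\Omega(\sum_i\HUB_i/k^3)$.
\item Apply Lemma~\ref{lem:chain} to $K$, with the drivers that have a bottleneck as an endpoint.
\item Toss a coin for each block, and contract each block with heads to one vertex. In the resulting graph $K'$, these vertices are bottlenecks between the images of $x$ and $y$. Keep the drivers whose endpoints lie in different blocks, at least one of them contracted. Let $\OPT'$ be the optimum of this instance, and apply Lemma~\ref{lem:chain}. Making the contracted edges free transfers the solution to $K$. This yields $\Omega(\mathbb E[\OPT'])$.
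\item Contract all blocks, and approximate the resulting highway instance, whose optimum we call $\HW$.
\end{enumerate}
Let $d$ be the metric of $p$. Consider the paying drivers that have a cheapest path meeting $\Pi$, and write $\Delta=d(u,v)$ for each of them.

\medskip\noindent\emph{Both endpoints in one block $V_i$.}
Put $\Pi_i=\Pi\cap W_i$, so $|\Pi_i|\le21k$. If a walk starts in $V_i$ and either meets $\Pi$ or leaves $V_i$, then it meets $\Pi_i$. All its vertices before the first one in $\Pi_i$ lie in $V_i$. Write $\delta(\cdot)=d(\cdot,\Pi_i)$.

Suppose first that $\delta(u)+\delta(v)\ge\Delta/3$. Let $d'$ be the metric on $K[W_i]$ obtained from $p$ by making the edges inside $V_{i-1}$ and inside $V_{i+1}$ free. On the driver's path, replace each maximal subpath outside $V_i$ by a free path with the same ends. This gives a walk in $K[W_i]$ that meets $\Pi_i$ and costs at most $\Delta$. A $u$-$v$ walk that avoids $\Pi_i$ stays in $V_i$ and costs at least $\Delta$. So for some $\rho\in\Pi_i$,
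\[
\Delta/3\le\delta(u)+\delta(v)\le d'(u,\rho)+d'(\rho,v)=d'(u,v)\le\Delta.
\]
By Lemma~\ref{lem:through}, applied for each $\rho$, these drivers pay $O(k)\,\HUB_i$ under $p$.

Suppose next that $\delta(u)+\delta(v)<\Delta/3$. Choose nearest vertices $s,t\in\Pi_i$ for $u$ and $v$, respectively, that are reached by cheapest paths inside $W_i$. Then $\tau=d(s,t)$ lies in $(2\Delta/3,4\Delta/3)$. Let $Z$ be the component of $t$ in the subgraph induced by $\{z\in W_i:d(z,t)<\tau/2\}$. Since $\delta(u),\delta(v)<\tau/2$, we have $v\in Z$ and $u\notin Z$. The potential that equals $0$ on $Z$ and $3\tau/4$ on $W_i\setminus Z$ collects between $\Delta/2$ and $\Delta$ from this driver. It depends only on $(s,t)$, so these drivers pay $O(k^2)\,\HUB_i$ under $p$.

In total, the drivers within blocks pay $O(k^5)$ times the revenue of (A).

\medskip\noindent\emph{Endpoints in different blocks, $u\in V_i$ and $v\in V_j$.}
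The drivers with a bottleneck endpoint pay $O(1)$ times the revenue of (B). So assume that neither endpoint is a bottleneck. Put $X_l=R_{l-1}\cup R_l$. This set covers the edges leaving $V_l$, and it is nonempty because $r\ge2$.

Suppose that $d(u,X_i)\ge\Delta/8$; the case $d(v,X_j)\ge\Delta/8$ is symmetric. Price $K'$ by $p$, keeping the cheapest of any parallel edges. With probability $1/4$, the block $V_j$ is contracted and $V_i$ is not. The trip then costs at most $\Delta$. It costs at least $d(u,X_i)$, since it must leave $V_i$. Hence these drivers pay $O(\mathbb E[\OPT'])$ under $p$.

For each remaining driver, choose $s\in X_i$ nearest to $u$ and $t\in X_j$ nearest to $v$. Then $d(s,t)\in[3\Delta/4,5\Delta/4]$. Disjoint copies of $X_1,\dots,X_r$ form a layered metric of width $2k$. Indeed, let $g<l<h$, $z\in X_g$ and $z'\in X_h$. If $z\in V_l$, then $z\in R_{l-1}\subseteq X_l$. Otherwise every $z$-$z'$ path uses an edge between $V_{l-1}$ and $V_l$, and so meets $X_l$. Apply Lemma~\ref{lem:cover} to this metric.

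If $(s,t)$ satisfies (H), the highway pricing given by the increments of $\frac45\varphi$ collects between $3\Delta/10$ and $\Delta$ from the driver with probability $\Omega(1/k^2)$. So these drivers pay $O(k^2)\,\HW$.

Otherwise $(s,t)$ satisfies (S), say through an entry $q\in\LL(s)$. Then $\frac45q\in[\Delta/40,\Delta]$. By Menger's theorem, applied between consecutive bottlenecks, $K$ has two $x$-$y$ paths whose only common vertices are the bottlenecks. Let $P$ be one of them, chosen at random. For each block $V_l$, choose $q_l$ uniformly from $\bigcup_{z\in X_l}\LL(z)$, a set of size $O(k^3)$. On $K'$, let $\psi=0$ on the image of $P$, and let $\psi=\frac45q_l$ on $V_l\setminus P$ for each uncontracted block. Every block is connected and meets $P$. Hence $\psi$ is a potential, and it vanishes on the contracted blocks.

With probability $\Omega(1/k^3)$, the block $V_j$ is contracted, $V_i$ is not, $u\notin P$, and $q_i=q$. The driver then pays $\frac45q$. So the last class of drivers pays $O(k^3)\,\mathbb E[\OPT']$ under $p$. Summing over all classes proves the lemma.
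\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pw}]
Build the hierarchy of $G$. Apply Lemma~\ref{lem:piece} to every piece, with the drivers whose endpoints both lie in it. For each level, combine the pricings of its pieces and price all other edges at $b_{\max}+1$. This preserves the payments within each piece. Return the pricing of the best level.

Fix an optimal pricing, and a cheapest path for each paying driver. Assign the driver to the deepest piece $K$ that contains her whole path. The path is also cheapest within $K$. It meets $\Pi(K)$, since otherwise it would lie in a child of $K$. The drivers assigned to some level pay at least $\OPT/k$. By Lemma~\ref{lem:piece}, our pricing for that level has revenue $\Omega(\OPT/k^6)$.
\end{proof}

\section{Conclusion and Future Work}

For every fixed $\omega\ge2$, road pricing on complete grids of width $\omega$ has a constant-factor approximation and, unless $\mathrm P=\mathrm{NP}$, no PTAS. A constant factor remains achievable on all graphs of fixed pathwidth.

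We have not determined the right dependence on the width. Our lower bound does not grow with $\omega$, so it leaves open whether all complete grids admit a single constant ratio. We have not optimized the exponent in $O(k^6)$. Finally, the degree of the running time in Theorem~\ref{thm:pw} grows with $k$, and it would be useful to remove this dependence, as Theorem~\ref{thm:grid} does for complete grids.

\appendix

\section{Hardness for Every Width at Least Two}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Minimum vertex cover on cubic graphs is NP-hard to approximate within some constant factor greater than $1$ \cite{AK00}. Let $H$ be a cubic graph on $\{1,\dots,N\}$. It has $3N/2$ edges, so its minimum vertex cover has size $\tau\ge N/2$.

In the $2N\times\omega$ grid, let $o=(1,1)$ and $x_a=(2a,1)$. For each vertex $a$ of $H$, create a driver $(o,x_a,1)$. For each edge $aa'$, create one driver $(x_a,x_{a'},3)$ and three drivers $(x_a,x_{a'},4)$. The four drivers of an edge pay at most $12$ in total. They pay exactly $12$ if $d(x_a,x_{a'})\in\{3,4\}$, and at most $8$ if $d(x_a,x_{a'})\le2$.

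The vertices $x_a$ lie in one parity class, which does not contain $o$. Apply \eqref{eq:star} with $A=\{x_1,\dots,x_N\}$, giving $x_a$ the price $2$ if $a$ belongs to a fixed minimum vertex cover, and $1$ otherwise. The revenue is $(N-\tau)+18N=19N-\tau$.

Conversely, take any pricing, with revenue $R$. Let $S=\{a:d(o,x_a)>1\}$, and let $U$ be the set of edges of $H$ that $S$ does not cover. By the triangle inequality, each $aa'\in U$ has $d(x_a,x_{a'})\le2$. Hence $R\le19N-|S|-4|U|$. Adding one end of each edge of $U$ to $S$ gives a vertex cover of size at most $19N-R$.

It follows that $\OPT=19N-\tau$. Moreover, a $(1+\varepsilon)$-approximate pricing has $R\ge(1-\varepsilon)\OPT$, and so yields a cover of size at most $\tau+19\varepsilon N\le(1+38\varepsilon)\tau$. For a sufficiently small absolute constant $\varepsilon$, finding such a cover is NP-hard.
\end{proof}

\section{Constructing the Blocks}\label{app:blocks}

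\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $[\alpha,\beta]$ be the span of $K$. For integers $s<t$, let $K\{s,t\}$ be the subgraph induced by the vertices whose intervals meet $[s,t]$. Call $[s,t]$ \emph{settled} if no vertex interval contains it, and at most one component of $K\{s,t\}$ has a span that contains it.

Set $t_0=\alpha-1$, and let $t_{i+1}$ be the least $t>t_i$ for which $[t_i,t]$ is settled. Since $[t_i,\beta+1]$ is always settled, the process ends with $t_q=\beta+1$. Also, $t_1=\alpha$. Let $S_i$ be the set of vertices whose intervals contain $t_i$. The sets $S_1,\dots,S_{q-1}$ are nonempty and pairwise disjoint, and each has size at most $w$. Let $\Pi$ be their union, so that (e) holds. Throughout, we use that a connected set avoiding $S_i$ lies entirely on one side of $t_i$.

\medskip\noindent\emph{The width drops.}
A component $C$ of $K-\Pi$ has its span strictly between $t_{i-1}$ and $t_i$, for some $i$. By the choice of $t_i$, the interval $[t_{i-1},t_i-1]$ is not settled. One possibility is that a vertex interval contains it, and this vertex is not in $C$. The other is that two components of $K\{t_{i-1},t_i-1\}$ have spans containing it, and $C$ is disjoint from one of them. In both cases, every integer in the span of $C$ lies in the interval of a vertex outside $C$. This proves (d).

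\medskip\noindent\emph{Each $S_i$ lies in one component of $K\{t_{i-1},t_{i+1}\}$, for $1\le i<q$.}
Call a component of this graph \emph{central} if it meets $S_i$. If a central component also meets $S_{i-1}$, it contains a path from $S_{i-1}$ to $S_i$ with no inner vertex in either set. This path lies in $K\{t_{i-1},t_i\}$, and its span contains $[t_{i-1},t_i]$. As that interval is settled, at most one central component meets $S_{i-1}$. Likewise, at most one meets $S_{i+1}$.

Suppose that there are at least two central components. Among all paths in $K$ that join two different ones, take one with the fewest edges. It has inner vertices, and they avoid all central components. In particular they avoid $S_i$, so they lie on one side of $t_i$, say the left. The first and last inner vertices are adjacent to central components without belonging to them. They are therefore not in $K\{t_{i-1},t_{i+1}\}$, and lie strictly to the left of $t_{i-1}$. Hence both ends of the path belong to $S_{i-1}$, a contradiction.

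\medskip\noindent\emph{The blocks.}
Let $r$ be the largest integer with $4r-3\le q-1$. Put $R_j=S_{4j-1}$ for $1\le j<r$, and let $R$ be their union. No vertex interval contains two of the points $t_i$, so $K\{t_{4j-4},t_{4j-2}\}$ avoids $R$. By the previous step, $S_{4j-3}$ lies in a single component $C_j$ of $K-R$, for $1\le j\le r$. These components are distinct, because the sets $R_j$ separate them.

Start with $V_j=C_j$. Repeatedly take an unassigned vertex of $R$, or an entire unassigned component of $K-R$, that is adjacent to some $V_j$, and add it to that set. Since $K$ is connected, this ends with a partition into connected sets, and $R$ covers all edges between different blocks.

The block $V_j$ avoids $S_{4j-7}$ if $j>1$, and avoids $S_{4j+1}$ if $j<r$. So it lies strictly to the right of $t_{4j-7}$ and strictly to the left of $t_{4j+1}$, respectively. This gives (a). It also shows that $V_j$ can meet $S_i$ only for $4j-6\le i\le4j$. This gives (c), and $R_j\subseteq V_j\cup V_{j+1}$.

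Finally, consider an edge between $V_j$ and $V_{j+1}$. It has an end in $R_{j-1}$, $R_j$ or $R_{j+1}$. A vertex of $R_{j-1}$ lies to the left of $t_{4j-4}$, while $V_{j+1}$ lies to the right of $t_{4j-3}$. A vertex of $R_{j+1}$ lies to the right of $t_{4j+2}$, while $V_j$ lies to the left of $t_{4j+1}$. So the edge has an end in $R_j$, which proves (b).
\end{proof}

\end{document}
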